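# Counting Expansions: Sharp Bounds for the Final Stage of the Border Basis Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The border basis algorithm repeatedly expands a space of polynomials inside a universe of $N=\binom{n+d}{n}$ terms. To schedule a learned oracle, Kera et al. introduced the *border distance*, the number of expansions that remain in the last universe. We ask how large it can be, and show that the trivial bound is asymptotically exact. The worst case is $(1-o(1))N$ as $n+d\to\infty$, uniformly in $n,d\ge2$, in characteristic zero and over prime fields of size polynomial in $N$. This holds even for systems whose only solution is the origin. In contrast, once every term of degree $d$ is a leading term, at most $d$ expansions remain, and this is sharp. If a single such term is missing, $\binom{n+d-1}{n}-1$ can remain. Our main construction turns an expansion into an agreement problem for Reed–Solomon codewords. It also gives an asymptotically sharp effective Nullstellensatz in terms of the degree at which the algorithm stops.

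## 1 Introduction

Many solvers for polynomial systems alternate between multiplying by variables and eliminating within a degree bound. The Border Basis Algorithm (BBA) [2] is a standard example. Its cost depends on the size of the linear algebra problems and on how many of them must be solved in succession. The first quantity has a large literature. For the second, the usual estimate is that every productive expansion raises a dimension by at least one.

Kera, Pelleriti, Ishihara, Zimmer and Pokutta [1] give a reason to look more closely. They observe that the *final stage*, which follows the last enlargement of the universe, dominates the runtime. They train a Transformer on the last five expansions and decide when to call it from the *border gap*, the codimension of the current span. This works well on their instances. It raises the question of how long the final stage can be, and of what the current state reveals about the number of expansions left.

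**Contributions.**

1. **The worst case, with its leading constant.** In characteristic zero or large characteristic, the final stage can take $(1-o(1))N$ expansions, however $n$ and $d$ grow (Theorem 3.1). Almost every expansion then adds just one polynomial.
2. **A sharp certificate that the end is near.** A span that passes the border check is at most $d$ expansions from stable, for any number of variables (Theorem 3.4). Failing the check by one term destroys this guarantee (Theorem 3.2).
3. **Limits for oracles and generator transforms.** In the worst case, $o(N)$ oracle calls save a vanishing fraction of the candidates. For $d\to\infty$, we also determine the degree needed to undo the transform $F=AG$ of [1] (Section 3.3).

**Further related work.** Bounded-degree closure also underlies polynomial calculus [3] and the solving degree [4, 5]. The bounds in [4, 5] concern the degree reached rather than the number of rounds. Our upper bound is a short argument related to the degree bound of Semaev and Tenti [6] and to the vanishing of Koszul homology for powers of the maximal ideal [7]. The lower bounds are the main contribution.

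Their closest antecedents are the extremal examples for the effective Nullstellensatz, which go back to Masser and Philippon (see [8]). From these we take the idea of measuring orders of vanishing along an arc at infinity. Such examples, and binomial counters in the style of Mayr and Meyer [9], can be adapted to give the order of magnitude when $n$ or $d$ is fixed. We know of no earlier result that gives the leading constant or is uniform in both parameters.

Long bounded-width derivations are known for resolution [10, 11, 12]. For Weisfeiler–Leman refinement, the analogous trivial bound on the number of rounds is *not* asymptotically tight [13].

Agreement problems like ours occur in list decoding [14, 15], with independent generic evaluation points. Our points satisfy many additive relations. We let them collide and use the Wronskian method of Guruswami and Kopparty [16], which Chen and Zhang applied to list decoding [17].

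## 2 Preliminaries

Let $K$ be a field and let $n,d\ge2$. Write $L_e$ for the polynomials of degree at most $e$ in $K[x_1,\dots,x_n]$. Put $N_e=\dim L_e=\binom{n+e}{n}$ and $N=N_d$. The product of two subspaces is the span of the products of their elements. Leading terms refer to a degree-compatible ordering.

### 2.1 Border bases

An *order ideal* $\mathcal O$ is a finite set of terms closed under division. Its *border* is $(\bigcup_jx_j\mathcal O)\setminus\mathcal O$. If $\mathcal O$ is a basis modulo an ideal $I$, the *$\mathcal O$-border basis* consists of the elements of $I$ that rewrite each border term in that basis. For example, $\mathfrak m=\langle x_1,\dots,x_n\rangle$ has order ideal $\{1\}$ and border basis $\{x_1,\dots,x_n\}$.

### 2.2 Expansions and the final stage

A *full expansion* of a subspace $V\subseteq L_d$ multiplies a basis by every variable, which gives $n\dim V$ *candidates*, and returns
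$$E(V)=L_1V\cap L_d .$$
The spaces $V_i=E^i(V)$ increase to the *stable span* $V_\infty$. Following [1], define
$$\operatorname{dist}(V)=\min\{i:V_i=V_\infty\},\qquad \operatorname{gap}(V)=N-\dim V .$$
We do not count the last expansion, which only confirms stability.

We say that $V$ *passes the border check* if every term of degree $d$ is a leading term of $V$. Equivalently, $V+L_{d-1}=L_d$.

On input $F$, BBA starts with $V=\operatorname{span}F$ and with $d$ the largest degree in $F$. It replaces $V$ by $V_\infty$. If the border check fails, it increases $d$ and repeats. Otherwise it extracts a border basis from $V_\infty$ [2]. Throughout the final stage,
$$\operatorname{dist}(V)\le\operatorname{gap}(V)-|\mathcal O|\le N. \tag{2.1}$$
Let $T_K(n,d)$ be the largest border distance at the start of a final stage with universe $L_d$, over all zero-dimensional systems.

## 3 The length of the final stage

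The constructions are described in Section 4, and the longer proofs are in the appendices.

### 3.1 The worst case

**Theorem 3.1.** *If $K$ has characteristic $0$ or greater than $2N^3$, then*
$$\bigl(1-18(n+d)^{-1/6}\bigr)N\le T_K(n,d)\le N .$$
*The lower bound holds already for generating sets of $\mathfrak m$.*

We combine one construction for high degree with another for many variables.

**Theorem 3.2.** *Let $K$ have characteristic $0$ or greater than $2N^3$, and let $\ell$ be an integer with*
$$1\le\ell\le\max\Bigl\{N_{d-1}-1,\ \bigl(1-\tfrac{15}{d+1}\bigr)N\Bigr\}.$$
*There is a generating set $F$ of $\mathfrak m$, of largest degree $d$, whose span $V$ has the following properties.*

1. *$V_\infty=\mathfrak m\cap L_d$, and $\operatorname{gap}(V_i)=\ell+1-i$ for $0\le i\le\ell$. In particular, $\operatorname{dist}(V)=\ell$.*
2. *In every identity $x_1=\sum_{f\in F}b_ff$, some $b_f$ has degree at least $\ell-d+1$.*
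3. *If $\ell<N_{d-1}$, exactly one term of degree $d$ is not a leading term of $V$.*

Thus the first inequality in (2.1) is attained for every gap in this range.

**Theorem 3.3.** *Let $K$ be any field and let $n>25d^4$. There is a generating set of $\mathfrak m$, consisting of terms and binomials and of largest degree $d$, whose span $V$ satisfies $V_\infty=\mathfrak m\cap L_d$ and*
$$\operatorname{dist}(V)\ge\bigl(1-5d^2/\sqrt n\bigr)N .$$

*Proof of Theorem 3.1.* Assume that the claimed lower bound is positive. In both constructions $V_\infty$ passes the border check, so the first stage is the final one.

If $d\ge n^{1/6}$, apply Theorem 3.2 with $\ell=\lfloor(1-\frac{15}{d+1})N\rfloor\ge(1-\frac{16}{d})N$. Since $n+d\le2d^6$, we have $16/d\le18(n+d)^{-1/6}$. Otherwise
$$5d^2/\sqrt n<5n^{-1/6}\le18(n+d)^{-1/6}<1,$$
and Theorem 3.3 applies. ∎

### 3.2 After the border check

BBA applies the border check only to stable spans. Applied earlier, it bounds the remaining work.

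**Theorem 3.4.** *Let $K$ be any field. If $V\subseteq L_d$ passes the border check, then $V_i=L_iV\cap L_d$ for all $i$, and*
$$\operatorname{dist}(V)\le d .$$
*Equality occurs for all $n,d\ge2$.*

For $n=5$ and $d=8$, there are 495 terms of top degree. If all are leading terms, at most 8 expansions remain. If 494 are, then 791 can remain, by Theorem 3.2.

**Corollary 3.5.** *Suppose that BBA ends in $L_d$, where $d$ exceeds all input degrees, and that the ideal generated by the top-degree parts of the inputs contains all forms of degree $d$. Then the final stage starts at border distance at most $d+1$.*

*Proof.* The preceding stable span contains every multiple of an input that has degree at most $d-1$. One expansion adds those of degree $d$. The border check then passes, and Theorem 3.4 applies. ∎

### 3.3 Consequences for oracles and generator transforms

An oracle call in [1] replaces a full expansion by one that uses a subset of the candidates.

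**Corollary 3.6.** *On the systems of Theorem 3.1, any computation of the stable span in $L_d$ with $k=o(N)$ oracle calls forms at least $1-o(1)$ times as many candidates as BBA, whatever the oracle.*

*Proof.* Let $T=\operatorname{dist}(V)=(1-o(1))N$. After $i$ productive steps of either kind, the span lies in $V_i$. So at least $T-k$ productive full expansions occur. They start from distinct positive dimensions and form at least $n(T-k)^2/2$ candidates. BBA forms at most $nN(N+1)/2$. ∎

The training systems of [1] have the form $F=AG$, where $G$ is a border basis and $A$ is a polynomial matrix. The next statement measures how hard it is to reverse such a transform.

**Corollary 3.7.** *If BBA on $F$ ends in $L_d$ with output $G$, then $G=BF$ for a matrix $B$ with entries of degree at most $N$. In the characteristics of Theorem 3.2, degree at least $(1-18/d)N$ can be necessary, for every $n\ge2$.*

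*Proof.* For $V=\operatorname{span}F\subseteq L_d$ we have $G\subseteq V_\infty=V_N\subseteq L_NV$. For the lower bound, use Theorem 3.2(2) with $\ell\ge(1-16/d)N$, and note that $d\le2N/d$. ∎

After $i$ expansions in any universes, the span lies in $L_i\operatorname{span}F$. The systems of Theorem 3.2 therefore need at least $\ell-d+1$ expansions even if the universe is enlarged at will.

## 4 Designing slow systems

### 4.1 High degree: contact at infinity

We impose contact of order $\ell$ with an arc at infinity, and arrange for each expansion to lower that order by exactly one.

Let $S_e$ be the space of forms of degree $e$ in $z_0,\dots,z_n$. The substitution
$$z_0=x_1,\qquad z_1=x_1+1,\qquad z_j=x_j\quad(j\ge2)$$
identifies $S_e$ with $L_e$. The inclusion $L_e\subset L_{e+1}$ becomes multiplication by $h=z_1-z_0$. Hence
$$E(V)=\{g\in S_d:hg\in S_1V\}. \tag{4.1}$$

Let $\delta_0,\dots,\delta_n$ be the unit vectors. The origin corresponds to the point $z=\delta_1$. Put
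$$\Delta_e=\{a\in\mathbb N^{n+1}:|a|=e\},\qquad \Delta_e^*=\Delta_e\setminus\{e\delta_1\}.$$
For $\omega\in K^{n+1}$, define linear functionals by $\varepsilon_s(z^a)=(\omega\cdot a)^s$, with $0^0=1$, and set
$$W_{e,\ell}=\{f\in S_e:\ f(\delta_1)=0,\ \ \varepsilon_s(f)=0\text{ for }0\le s<\ell\}.$$
In characteristic zero, $\varepsilon_s(f)$ is the $s$-th derivative at $t=0$ along the arc $z_j=\exp(\omega_jt)$. Our system is a basis of $W_{d,\ell}$.

An expansion cannot lower $\ell$ by more than one. The difficulty is to ensure that it makes any progress when $W_{d,\ell}$ is a small part of $S_d$. The following property suffices.

**Definition 4.1.** The vector $\omega$ is *$\ell$-rigid* if the numbers $\omega\cdot b$, for $b\in\Delta_{d+1}$, are distinct and the following holds. Whenever a function $\lambda:\Delta_{d+1}\to K$ and polynomials $P_0,\dots,P_n\in K[X]$ of degree less than $\ell$ satisfy
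$$\lambda(a+\delta_j)=P_j\bigl(\omega\cdot(a+\delta_j)\bigr)\qquad(a\in\Delta_d^*,\ 0\le j\le n), \tag{4.2}$$
we have $P_0=\dots=P_n$.

**Proposition 4.2.** *Under the hypotheses of Theorem 3.2, an $\ell$-rigid vector exists.*

As an illustration, take $n=d=\ell=2$ and $\omega=(0,1,4)$ over $\mathbb Q$. With $(x,y)=(x_1,x_2)$,
$$W_{2,2}=\operatorname{span}\{\,y-x,\ (y-x)^2,\ x(y-x)-4x\,\}.$$
The first expansion adds $x$, and the second adds $x^2$.

### 4.2 Many variables: a counter through almost all terms

Fix $b\ge d$ and $q\ge2$ with $b(q+1)+3\le n$. We use *block variables* $x_{\beta,i}$ for $1\le\beta\le b$ and $0\le i<q$, together with variables $t_1,\dots,t_b,u,v,w$. Any remaining variables are spare.

A *grid term* is a product $x_{\beta_1,i_1}\cdots x_{\beta_d,i_d}$ with $\beta_1<\dots<\beta_d$. A *row* consists of $q$ grid terms that differ only in $i_1$, listed by increasing $i_1$. Order the rows first by decreasing lexicographic order of $(\beta_1,\dots,\beta_d)$, and then by decreasing value of $i_2+i_3q+\dots+i_dq^{d-2}$.

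Number the rows from $0$. A grid term in row $j$ has *time* $\tau=j(q-1)+i_1$. We also call $u^d$ a grid term and give it the last time,
$$T=\binom bd q^{d-1}(q-1).$$
Two distinct grid terms are *linked* if their times agree. So the end of each row is linked to the start of the next, and the end of the last row is linked to $u^d$. Each grid term has at most one partner.

The system $F$ consists of:

- the grid term of time $0$;
- $g-g'$ for each linked pair;
- $t_\beta x_{\beta,i}-x_{\beta,i+1}$ for all $\beta$ and all $i<q-1$;
- $u^{d-1}v-w$;
- $wz-z$ for every variable $z$.

**Proposition 4.3.** *Over any field, $V=\operatorname{span}F$ satisfies $V_\infty=\mathfrak m\cap L_d$ and $\operatorname{dist}(V)\ge T$.*

## 5 Conclusion

The dimension count that proves termination of the stable span computation also gives its worst-case length, including the leading constant. The border gap alone guarantees essentially nothing beyond that count. The border check is equally visible in the current state, and it guarantees that at most $d$ productive expansions remain.

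**Limitations and future work.** These are worst-case results and do not contradict the measurements in [1]. Our systems generally have many more than the at most $2n$ generators sampled there. We treat total-degree universes, and we have not optimized the error terms. Theorems 3.3 and 3.4 hold over every field, but we do not know whether Theorem 3.1 holds over a fixed small field. We also leave open whether the bound $N$ in Corollary 3.7 is asymptotically sharp for fixed $d$.

## References

[1] H. Kera, N. Pelleriti, Y. Ishihara, M. Zimmer, S. Pokutta. Computational algebra with attention: Transformer oracles for border basis algorithms. arXiv:2505.23696.

[2] A. Kehrein, M. Kreuzer. Computing border bases. *J. Pure Appl. Algebra* 205, 2006.

[3] M. Clegg, J. Edmonds, R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. *STOC*, 1996.

[4] A. Caminata, E. Gorla. Solving degree, last fall degree, and related invariants. arXiv:2112.05579.

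[5] F. Salizzoni. An upper bound for the solving degree in terms of the degree of regularity. arXiv preprint, 2023.

[6] I. Semaev, A. Tenti. Probabilistic analysis on Macaulay matrices over finite fields and complexity of constructing Gröbner bases. *J. Algebra* 565, 2021.

[7] W. Bruns, A. Conca, T. Römer. Koszul homology and syzygies of Veronese subalgebras. *Math. Ann.* 351, 2011.

[8] J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.* 1, 1988.

[9] E. Mayr, A. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46, 1982.

[10] C. Berkholz. On the complexity of finding narrow proofs. arXiv:1204.0775.

[11] S. de Rezende, N. Fleming, D. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.

[12] M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268.

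[13] M. Grohe, M. Lichter, D. Neuen. The iteration number of the Weisfeiler–Leman algorithm. *LICS*, 2023.

[14] C. Shangguan, I. Tamo. Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *STOC*, 2020.

[15] J. Brakensiek, S. Gopi, V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. *STOC*, 2023.

[16] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.

[17] Y. Chen, Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. *STOC*, 2025.

## A After the border check: Proof of Theorem 3.4

We first show that
$$L_iV\cap L_{d+i-1}\subseteq L_{i-1}V_1\qquad(i\ge1). \tag{A.1}$$
For each term $m$ of degree $d$, choose $v_m\in V$ with $v_m-m\in L_{d-1}$. These elements and $V\cap L_{d-1}$ span $V$, and $L_1(V\cap L_{d-1})\subseteq V_1$. Modulo $L_{i-1}V_1$, any $f\in L_iV$ is therefore a combination of products $sv_m$ with $s$ a term of degree $i$.

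If $\deg f<d+i$, the top-degree parts cancel. The combination is then a combination of differences $sv_m-s'v_{m'}$ with $sm=s'm'$. Any two degree-$d$ divisors of a term are joined by a chain of such divisors that exchanges one variable at a time. So each difference is a sum of expressions
$$s''(x_av_{m_1}-x_bv_{m_2}),\qquad x_am_1=x_bm_2,\quad\deg s''=i-1 .$$
Each bracket lies in $V_1$, which proves (A.1).

Since $V_1$ also passes the border check, (A.1) and induction on $i$ give $L_iV\cap L_d\subseteq V_i$. The reverse inclusion always holds.

Next, $L_d=V+L_{d-1}$ and $V_1=L_1V\cap L_d$ imply
$$L_dV_1=VV_1+L_{d-1}V_1\subseteq L_dV .$$
Hence $V_{d+1}=L_dV_1\cap L_d\subseteq V_d$, so $\operatorname{dist}(V)\le d$.

For equality, let $V$ be spanned by $x_1^d-1$, $x_2^d-1$ and all other terms of degree $d$. Then
$$x_1=x_2\cdot x_1x_2^{d-1}-x_1(x_2^d-1)\in V_1,$$
so $x_1^d\in V_d$ and $1\in V_d$. Grade the ring by degree modulo $d$. The degree-zero component of $L_{d-1}V$ is $V$, which does not contain $1$. Thus $1\notin V_{d-1}$. ∎

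## B The high-degree construction

### B.1 Proof of Proposition 4.2

If (4.2) holds and $i\ne j$, then $P_i$ and $P_j$ agree at $\omega\cdot(a+\delta_i+\delta_j)$ for all $a\in\Delta_{d-1}^*$. So any $\omega$ that takes distinct values on $\Delta_{d+1}$ is $(N_{d-1}-1)$-rigid. Distinctness is the nonvanishing of a nonzero polynomial in $\omega$ of degree at most $N_{d+1}^2/2\le n^2N^2/2$. Since $n^2\le2N$, the field is large enough to achieve it.

For $n\le3$ this finishes the proof, because
$$N_{d-1}-1=N-\frac{nN}{n+d}-1\ge\Bigl(1-\frac4{d+1}\Bigr)N .$$
Now assume $n\ge4$ and $\ell\le(1-\frac{15}{d+1})N$. Put $q=\lfloor n/2\rfloor\ge2$ and $m=\ell+n$. From $N\ge\binom{n+d}{2}\ge n(d+1)/2$ we get
$$m\le\Bigl(1-\frac{13}{d+1}\Bigr)N. \tag{B.1}$$

For $i\ne j$, define the monic polynomial
$$Q_{ij}(X)=\prod_{a\in\Delta_{d-1}}\bigl(X-\omega\cdot(a+\delta_i+\delta_j)\bigr).$$
Fix a $q$-element set $J\subseteq\{0,\dots,n\}$ containing $0$. On tuples of polynomials of degree less than $m$ with $P_0=0$, consider the linear map
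$$M_J(\omega):(P_i)_{i\in J}\longmapsto\bigl((P_i-P_j)\bmod Q_{ij}\bigr)_{i<j\text{ in }J}.$$
Its matrix has $(q-1)m$ columns. Its entries are polynomials in $\omega$ of degree less than $m$.

**Lemma B.1.** *Some minor of $M_J$ of order $(q-1)m$ is a nonzero polynomial in $\omega$.*

*Proof.* It suffices to prove injectivity for one $\omega$ over an extension field. Let the $\omega_j$ with $j\in J$ be independent indeterminates, and let $\omega_j=0$ for $j\notin J$.

For $c\in\mathbb N^J$ with $|c|\le d+1$, let $s(c)$ be the size of its support, and put
$$\mu(c)=\#\{b\in\Delta_{d+1}:b|_J=c\},\qquad\mu'(c)=\mu(c)-\min\{\mu(c),q\}.$$
Both $\mu$ and $\mu'$ depend only on $|c|$. The points $\omega\cdot c$ are distinct. If $c_i,c_j\ge1$, then $Q_{ij}$ has a root of multiplicity $\mu(c)$ at $\omega\cdot c$.

Suppose that $(P_i)$ is a nonzero element of the kernel. Let $U$ be the span of all differences $P_i-P_j$, and let $r=\dim U$, so that $1\le r<q$. Let $U_c$ be the span of the differences with $i,j\in\operatorname{supp}c$, and let $r_c=\dim U_c$.

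**The Wronskian.** Choose a basis of $U$ consisting of monic polynomials of distinct degrees $e_1<\dots<e_r<m$. Its Wronskian has leading coefficient $\prod_{i<j}(e_j-e_i)$, which is nonzero by the assumption on the characteristic. Its degree is less than $rm$.

A change of basis multiplies the Wronskian by a nonzero constant. For a given $c$, use a basis that extends one of $U_c$. Elements of $U_c$, and their derivatives of order less than $r$, vanish at $\omega\cdot c$ to order at least $\mu'(c)$. The Wronskian therefore vanishes there to order at least $r_c\mu'(c)$. Hence
$$\sum_c r_c\,\mu'(c)<rm .$$

**Averaging.** For any $i\in J$, the $q-1$ differences $P_j-P_i$ contain a basis of $U$. A uniformly random $s$-subset of $J$ containing $i$ includes, on average, $r(s-1)/(q-1)$ of the indices of that basis. So the average of $r_c$ over the coordinate permutations of $c$ is at least $r(s(c)-1)/(q-1)$. This also holds trivially for $c=0$. As $\mu'$ is invariant under permutations,
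$$\sum_c(s(c)-1)\,\mu'(c)<(q-1)m. \tag{B.2}$$

**Counting.** For each $i$, exactly $N$ vectors $b\in\Delta_{d+1}$ have $b_i\ge1$. Thus
$$\sum_cs(c)\mu(c)=qN,\qquad\sum_c\mu(c)=N_{d+1}=N+\frac{nN}{d+1}.$$

It remains to bound the loss from replacing $\mu$ by $\mu'$. For $a\in\Delta_d$, let $e=e(a)$ be the sum of its coordinates outside $J$. For $i\in J$,
$$\mu\bigl((a+\delta_i)|_J\bigr)=\binom{n-q+e}{e}\ge1+e(n-q)\ge1+eq .$$
For this value of $\mu$ we have $\min\{1,q/\mu\}\le2/(e+1)$. Summing over the pairs $(i,a)$ gives
$$\sum_cs(c)\min\{\mu(c),q\}\le2q\sum_{a\in\Delta_d}\frac1{e(a)+1}.$$
Now
$$\frac1{e+1}\binom{n-q+e}{e}=\frac1{n-q}\binom{n-q+e}{e+1},$$
and the last binomial coefficient counts terms of degree $e+1$ in $n-q$ variables. Pairing these with terms of degree $d-e$ in the $q$ variables of $J$ gives distinct terms of degree $d+1$ in $n$ variables. Consequently
$$\sum_{a\in\Delta_d}\frac1{e(a)+1}\le\frac1{n-q}\binom{n+d}{d+1}=\frac{nN}{(n-q)(d+1)}\le\frac{2N}{d+1}.$$

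Finally, $(s-1)\mu'\ge s\mu-s\min\{\mu,q\}-\mu$, and $4q+n\le6q+1\le13(q-1)$. Therefore
$$\sum_c(s(c)-1)\mu'(c)\ge(q-1)N-\frac{(4q+n)N}{d+1}\ge(q-1)\Bigl(1-\frac{13}{d+1}\Bigr)N .$$
This contradicts (B.1) and (B.2). ∎

For each $j\in\{1,\dots,n\}$, choose a $q$-element set $J_j$ containing $0$ and $j$, and a minor given by Lemma B.1. The product of these $n$ minors and the distinctness polynomial is nonzero. Its degree is at most
$$n(q-1)m^2+n^2N^2/2\le n^2N^2\le2N^3<|K| .$$
Choose $\omega\in K^{n+1}$ where it does not vanish.

Suppose that (4.2) holds, and let $i\ne j$. Then $P_i-P_j$ vanishes at every root of $Q_{ij}$, except possibly a root of the form $\omega\cdot(d\delta_1+\delta_k)$ with $k\ne1$. Put
$$\Pi(X)=\prod_{k\ne1}\bigl(X-\omega\cdot(d\delta_1+\delta_k)\bigr),$$
which has degree $n$. The roots of $Q_{ij}$ are simple, so $Q_{ij}$ divides $\Pi\,(P_i-P_j)$. The polynomials $\Pi\,(P_i-P_0)$ have degree less than $m$, and for each $j$ those with $i\in J_j$ form an element of the kernel of $M_{J_j}(\omega)$. These kernels are zero, so $P_j=P_0$ for every $j$. ∎

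### B.2 Proof of Theorem 3.2

Fix an $\ell$-rigid vector $\omega$, and let $1\le k\le\ell$. The binomial theorem gives
$$\varepsilon_s(fg)=\sum_{r=0}^s\binom sr\varepsilon_r(f)\,\varepsilon_{s-r}(g). \tag{B.3}$$
In particular, $S_iW_{e,k}\subseteq W_{e+i,k}$.

We have $\varepsilon_0(h)=0$ and $\varepsilon_1(h)=\omega_1-\omega_0\ne0$. For $s\ge1$, formula (B.3) expresses $\varepsilon_s(hg)$ as $s(\omega_1-\omega_0)\varepsilon_{s-1}(g)$ plus a combination of the $\varepsilon_r(g)$ with $r<s-1$. The integers $1,\dots,k-1$ are invertible in $K$, and $h(\delta_1)=1$. Hence, for $g\in S_e$,
$$hg\in W_{e+1,k}\iff g\in W_{e,k-1}. \tag{B.4}$$

We next prove that
$$S_1W_{d,k}=W_{d+1,k}. \tag{B.5}$$
Let $\lambda$ be a functional on $S_{d+1}$ that annihilates the left side, and write $\lambda(b)$ for $\lambda(z^b)$. For each $j$, the functional $f\mapsto\lambda(z_jf)$ annihilates $W_{d,k}$. It is thus a combination of $\varepsilon_0,\dots,\varepsilon_{k-1}$ and evaluation at $\delta_1$. So (4.2) holds with polynomials of degree less than $k$, and by rigidity they all equal one polynomial $P$.

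Every $b\in\Delta_{d+1}^*$ can be written as $a+\delta_j$ with $a\in\Delta_d^*$: take $j=1$ if $b_1\ge1$, and any $j\in\operatorname{supp}b$ otherwise. Therefore $\lambda(b)=P(\omega\cdot b)$ on $\Delta_{d+1}^*$, and $\lambda$ annihilates $W_{d+1,k}$. This proves (B.5).

Let $F$ be a basis of $V=W_{d,\ell}$.

**Part 1.** By (4.1), (B.4) and (B.5), we have $E(W_{d,k})=W_{d,k-1}$. The space $W_{d,0}=\mathfrak m\cap L_d$ is stable, so it equals $V_\infty$, and $F$ generates $\mathfrak m$. The values $\omega\cdot a$ are distinct on $\Delta_e$ for all $e\le d+1$. The Vandermonde determinant then gives
$$\operatorname{codim}_{S_e}W_{e,k}=k+1\qquad(0\le k\le N_e-1). \tag{B.6}$$
This yields the stated gaps.

The largest degree in $F$ is $d$. Indeed, $V\ne0$. If an element $f\in V$ of maximal degree had degree below $d$, then $x_1f$ and $x_2f$ would be elements of $V_1$ independent modulo $V$. But $\dim V_1/V=1$.

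**Part 2.** If all $b_f$ have degree at most $i$, homogenization gives $z_0h^{d+i-1}\in W_{d+i,\ell}$. If $d+i-1<\ell$, repeated use of (B.4) gives $\varepsilon_0(z_0)=0$, which is false. So $i\ge\ell-d+1$.

**Part 3.** By (B.4), $V\cap L_{d-1}$ corresponds to $W_{d-1,\ell-1}$. By (B.6), it has codimension $\ell$ in $L_{d-1}$, while $V$ has codimension $\ell+1$ in $L_d$. So exactly one non-leading term has degree $d$. ∎

## C The many-variable construction

### C.1 Proof of Proposition 4.3

**The stable span.** Clearly $V_\infty\subseteq\mathfrak m$. Suppose that a grid term $g=x_{\beta,i}\,c$ with $i<q-1$ lies in $V_\infty$. Write $c=zc'$ with $z$ a variable. The polynomial $c'(t_\beta x_{\beta,i}-x_{\beta,i+1})$ has degree $d$ and lies in $V_\infty$. Hence
$$x_{\beta,i+1}\,c=t_\beta g-z\cdot c'(t_\beta x_{\beta,i}-x_{\beta,i+1})\in V_\infty .$$
Following the rows and links, we reach $u^d\in V_\infty$. Then
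$$uw=v\cdot u^d-u(u^{d-1}v-w)\in V_\infty .$$
We obtain in turn $u$, $u^{d-1}v$, $w$, and then $wz$ and $z$ for every variable $z$. Thus $V_\infty=\mathfrak m\cap L_d$.

To exclude shortcuts, we colour the terms of degree at most $d+1$.

**Loose terms.** Let $\varphi$ be the multiplicative map to Laurent monomials given by
$$x_{\beta,i}\mapsto y_\beta t_\beta^i,\qquad v\mapsto u^{1-d},\qquad w\mapsto1,$$
where the $y_\beta$ are new symbols and all other variables are fixed.

A term of degree at most $d$ whose image has $y$-degree at least $d$ is a product of $d$ block variables. One whose image has $u$-exponent at least $d$ is $u^d$. It follows that a grid term is the only term of degree at most $d$ with its image.

Call a term *loose* if no term of degree at most $d$ has the same image. By the preceding observations, the product $zg$ of a variable and a grid term is loose except in these cases:

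- $z=w$;
- $z=t_\beta$, and $g$ contains $x_{\beta,i}$ with $i<q-1$;
- $z=v$ and $g=u^d$.

We need the following uniqueness property.

$(\ast)$ *If $zg$ is loose and $z$ is $v$ or some $t_\beta$, then no other pair of a variable and a grid term has a product with the same image.*

If $g=u^d$, the image is $t_\beta u^d$. It has $y$-degree zero, which forces the grid term to be $u^d$ and the variable to be $t_\beta$. Otherwise the image has $y$-degree $d\ge2$. Any competing pair then has a grid term other than $u^d$ and a variable that is not a block variable. If $z=v$, the negative exponent of $u$ identifies the variable. If $z=t_\beta$, the image contains either $t_\beta^q$, or $t_\beta$ without $y_\beta$, and this again identifies the variable. The grid term is then determined.

**The colouring.** The colour $\chi(m)$ is an integer or a Laurent monomial, and these two kinds are regarded as distinct. It depends only on $\varphi(m)$.

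1. If $\varphi(m)=\varphi(g)$ for a grid term $g$, put $\chi(m)=\tau(g)$.
2. If $m$ is any other term that is not loose, put $\chi(m)=\varphi(m)$.
3. If $m$ is loose and $\varphi(m)=\varphi(zg)$, where $z$ is a variable, $g$ is linked to $g'$ and $zg'$ is not loose, put $\chi(m)=\chi(zg')$.
4. Give all remaining loose terms the integer colour $0$.

In rule 3, $z$ must be $v$ or some $t_\beta$, so the rule is unambiguous by $(\ast)$. For every variable $z$, we claim:

(a) If $m,m'$ have degree at most $d$ and the same colour, then $\chi(zm)=\chi(zm')$.

(b) If $g$ is a grid term with $\tau(g)<T$, then $\chi(zg)$ is an integer at most $\tau(g)+1$.

Claim (a) is clear when the images agree. Otherwise the terms are a linked pair $g,g'$, where $g$ ends a row. If exactly one of $zg,zg'$ is loose, rule 3 applies. If both are loose, both have colour $0$ by $(\ast)$. The case $z=w$ is trivial.

In the remaining case $z=t_\beta$, and both terms contain a variable of block $\beta$ with index below $q-1$. Since $g$ ends a row, $\beta>\beta_1(g)$. Suppose that the block tuples of $g$ and $g'$ differ. Then $g'$ has $i_2=\dots=i_d=q-1$, which forces $\beta=\beta_1(g')\le\beta_1(g)$, a contradiction. So the tuples agree, and $\beta=\beta_j$ for some $j\ge2$. Multiplication by $t_\beta$ then lowers both times by $(q-1)q^{j-2}$. This proves (a).

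For (b), suppose first that $zg$ is not loose. Multiplication by $w$ preserves the time, by $t_{\beta_1}$ raises it by one, and by any other $t_{\beta_j}$ lowers it. The product $vu^d$ is excluded because $\tau(u^d)=T$. If $zg$ is loose, then by $(\ast)$ its colour is either $0$ or that of a product $zg'$ which is not loose and has $\tau(g')=\tau(g)$. This proves (b).

**The invariant.** Let $Y_i\subseteq L_{d+1}$ consist of the polynomials whose coefficients sum to zero on each colour class, apart from the classes of the integers $0,\dots,i$. Then $F\subseteq Y_0$.

The space $Y_i\cap L_d$ is spanned by the grid terms of time at most $i$ and the differences of equally coloured terms of degree at most $d$. By (a) and (b),
$$L_1(Y_i\cap L_d)\subseteq Y_{i+1}\qquad(i<T).$$
Induction gives $V_{T-1}\subseteq Y_{T-1}$. Since $u^d$ has colour $T$, it is not in $V_{T-1}$, although it lies in $V_\infty$. Hence $\operatorname{dist}(V)\ge T$. ∎

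### C.2 Proof of Theorem 3.3

Take $b=\lfloor\sqrt{n-3}\rfloor$ and $q=b-1$. Then $b(q+1)+3\le n$ and $b\ge\sqrt n-2$. Since $n>25d^4$, we have $b\ge d$ and $q\ge2$. Moreover,
$$T\ge\frac{(b-d)^{2d}}{d!},\qquad N\le\frac{(n+d)^d}{d!},\qquad(b-d)^2\ge(\sqrt n-2d)^2\ge n-4d\sqrt n .$$
Therefore
$$\frac TN\ge\Bigl(\frac{n-4d\sqrt n}{n+d}\Bigr)^d\ge\Bigl(1-\frac{5d}{\sqrt n}\Bigr)^d\ge1-\frac{5d^2}{\sqrt n},$$
and Proposition 4.3 gives the theorem. ∎
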